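# Instance-Optimal Monte-Carlo Graph Search: the Value of Counting Votes

Claude

*Autonomous unpublished manuscript*

## Abstract

We study fixed-budget planning in a discounted Markov Decision Process (MDP) with $K$ actions and a generative model. For deterministic systems, Leurent and Maillard (2020) bounded the simple regret of their graph-based planner `GBOP-D` through a near-optimal branching factor $\kappa_\infty$. We show that the same samples give an instance-optimal guarantee if the planner recommends the first action that it explored most often. Whenever some procedure, even one designed with full knowledge of the MDP, can prove in $\rho$ calls that an action is suboptimal, our planner avoids that action with any budget above $K(2\rho+1)$ calls. The factor $K$ is necessary. This bound implies the $\kappa_\infty$ bound. It can be exponentially smaller than the budget needed by `GBOP-D`, than the number of near-optimal states, and than the cost of any planner that certifies its answer. We then extend it to stochastic systems, at a polylogarithmic price for random rewards and an additional, unavoidable factor for random transitions.

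**Keywords:** Online Planning, Graph Search, Instance Optimality.

## 1. Introduction

An online planner spends a budget of simulator calls to choose a single action. Its guarantees usually count the trajectories that look promising, which makes them independent of the size of the state space.

The first such guarantee was obtained by Kearns et al. (2002) with uniform sampling. Optimistic sampling was popularised by `UCT` (Kocsis and Szepesvári, 2006). For deterministic systems, Hren and Munos (2008) proved a regret bound driven by the branching factor $\kappa$ of the near-optimal action sequences. Random rewards were treated by Bubeck and Munos (2010), and Bartlett et al. (2019) adapted to additional smoothness of the values, which we do not assume. Leurent and Maillard (2020) replaced the search tree by a graph with one node per state, and lowered $\kappa$ to a factor $\kappa_\infty\le\kappa$.

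These measures describe the effort needed to locate the optimal *value*. Choosing the first *action* can be much easier. The search may spend most of its budget behind the optimal action, or in a region that several first actions lead to. Neither expense should be held against the recommendation.

**Related work** Graph search was recently analysed by Tran et al. (2026), who bound the estimation error of the root value in stochastic MDPs. Fixed-budget action identification is studied by Li et al. (2026) for max-min trees of depth two, and Balagopalan et al. (2026) reduce fixed-budget identification to its fixed-confidence version. For finite episodic MDPs with deterministic transitions, Tirinzoni et al. (2022, 2023) obtain nearly instance-optimal fixed-confidence bounds for identifying a whole policy. Our bound can be exponentially below the fixed-confidence complexity, so it does not follow from results of this kind. That a good answer may be available long before it can be verified was observed by Katz-Samuels and Jamieson (2020) for bandits and by Tirinzoni et al. (2023) for MDPs.

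Two of our ingredients are classical. Recommending the most visited action is common in tree search, and was analysed by Bubeck et al. (2011) for bandits and by Bubeck and Munos (2010) for planning. Modifying an unexpanded node to fool a competitor is the argument by which Dechter and Pearl (1985) proved the optimality of A\* for finding a complete path. Searching only to settle the first move goes back to Berliner (1979). Our benchmark is a randomised certificate complexity in the sense of Aaronson (2008).

**Contributions** We keep the sampling rule of `GBOP-D` and replace its recommendation by a vote (Section 3). Theorem 10 bounds the regret, on every deterministic MDP and at every budget, through the number of *pivotal* states of each suboptimal action. It also shows that no proof of suboptimality can ignore these states. Corollary 11 recovers the $\kappa_\infty$ bound, Proposition 12 gives a matching lower bound, and Proposition 13 exhibits an exponential improvement. Section 5 treats stochastic systems, for which Leurent and Maillard (2020) gave experiments but no regret bound.

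## 2. Background

An MDP $M$ has a countable state space $S$, a set $A$ of $K\ge2$ actions, rewards in $[0,1]$ and a discount factor $\gamma\in(0,1)$. Its optimal value functions are $V$ and $Q$, and $V_{\max}=1/(1-\gamma)$. A *call* to the generative model at a pair $(s,a)$ returns a reward and a next state. Our planners make calls only at the initial state $s_0$ and at states returned earlier.

Let $V^\star=V(s_0)$. The *gap* of an action $b$ is $\Delta_b=V^\star-Q(s_0,b)$, and $b$ is *suboptimal* if $\Delta_b>0$. The simple regret of a recommendation $a_n$ is $r_n=\Delta_{a_n}$. A maximum over an empty set is $0$.

We often use the following standard consequence of the monotonicity of the Bellman operator. For a bounded function $\mathcal U$ on $S$,

$$\mathcal U(s)\ge\mathbb E\left[r+\gamma\,\mathcal U(s')\mid s,a\right]\text{ for all }(s,a)\quad\Longrightarrow\quad\mathcal U\ge V.\tag{1}$$

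## 3. Planning with Votes in Deterministic Systems

Until Section 5, the reward $r(s,a)$ and the next state $P(s,a)$ are deterministic.

### 3.1. Search graph

To *expand* a state is to call the model once for each of its actions. The graph $\mathcal G_t$ holds the states and transitions seen before iteration $t$. Expanded states are *internal*, and the other nodes are *sinks*. The upper bound $\mathcal U_t$ is the solution of

$$\mathcal U_t(s)=\begin{cases}\max_a\ r(s,a)+\gamma\,\mathcal U_t(P(s,a))&\text{if }s\text{ is internal},\\ V_{\max}&\text{at every other state}.\end{cases}\tag{2}$$

The lower bound $\mathcal L_t$ is defined in the same way, with $0$ in place of $V_{\max}$.

### 3.2. Sampling and recommendation

`GBOP-D` walks greedily with respect to $\mathcal U_t$ and expands the sink that it reaches. At the end, it recommends the action with the best lower bound. Algorithm 1 expands the same states, but lets each iteration vote for its first action.

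> **Algorithm 1:** `GBOP-D` with Votes (`GBOP-DV`).
>
> Expand $s_0$. For $t=1,\dots,n$:
> 1. Compute $\mathcal U_t$ and a stationary policy $\pi_t$ attaining the maxima in (2). Set $b_t=\pi_t(s_0)$.
> 2. Follow $\pi_t$ from $s_0$. If the walk visits a state twice, stop and **return** $b_t$.
> 3. Otherwise the walk reaches a sink $z_t$. Expand $z_t$ and give one vote to $b_t$.
>
> **Return** an action with the most votes.

**Remark 1 (Termination and cost)** *Ties are broken arbitrarily. Equation (2) describes a finite MDP, which policy iteration solves exactly. For both planners, $n$ counts the expansions after that of $s_0$, so at most $K(n+1)$ calls are made. The sampling rule does not depend on $n$.*

## 4. Analysis

All proofs are given in Appendix A.

### 4.1. Background on the regret of `GBOP-D`

For an action sequence $p\in A^h$ played from $s_0$, let $s(p)$ be its final state and $R(p)$ its discounted return. Its value is $V(p)=R(p)+\gamma^hV(s(p))$.

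**Definition 2 (Near-optimal sequences and states)** *Let*

$$T_h^\infty=\{p\in A^h:V^\star-V(p)\le\gamma^hV_{\max}\},\qquad Z_h=\{s(p):p\in T_k^\infty,\ k\le h\},$$

$$T_{h,t}^\infty=\{p\in A^h:V^\star-V(p)\le\gamma^h(\mathcal U_t-\mathcal L_t)(s(p))\},\qquad\kappa_\infty=\lim_{t\to\infty}\limsup_{h\to\infty}|T_{h,t}^\infty|^{1/h}.$$

**Theorem 3 (Leurent and Maillard, 2020, Theorem 16)** *For every $\lambda>\kappa_\infty$, the regret of `GBOP-D` is $\mathcal O\big(n^{-\log(1/\gamma)/\log\lambda}\big)$.*

A fixed MDP has finitely many gaps, so a regret that tends to zero is eventually equal to zero. The content of Theorem 3 therefore lies in the finite-budget estimate behind it: a regret of $\gamma^hV_{\max}$ is ensured after about $|\mathcal G_t|+\sum_{k\le h}|T_{k,t}^\infty|$ expansions. We compare bounds at this level.

### 4.2. Motivation for an instance-optimal bound

Rather than guess a better notion of near-optimality, we ask how much evidence is needed to dismiss an action.

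**Definition 4 (Refutation cost)** *Let $b$ be suboptimal in $M$. A* test *is an adaptive, possibly randomised procedure that calls the model at arbitrary pairs and may stop and reject. It* refutes $b$ in $M$ *if it rejects with probability at least $3/4$ on $M$, and at most $1/4$ on every deterministic MDP in which $b$ is optimal. The* refutation cost *$\rho_b$ is the infimum, over such tests, of the expected number of calls on $M$.*

The test may depend on both $M$ and $b$. It knows where the good trajectories are and where paths merge, and only has to check these facts. A planner has to search for them. Even so, we will see that it can match $\rho_b$ for all actions at once.

### 4.3. Pivotal states

For $z\ne s_0$, let $M^z$ be the MDP obtained from $M$ by making every action at $z$ a self-loop with reward $1$.

**Definition 5 (Difficulty measure)** *A state $z\neq s_0$ is* pivotal *for a suboptimal action $b$ if $b$ is optimal in $M^z$. We write $\mathcal P_b$ for the set of these states, and*

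$$\Pi_h=\max\{|\mathcal P_b|:\Delta_b>\gamma^hV_{\max}\}.$$

This set has a geometric description. Call $1-r$ the *loss* of a transition, and $\sum_t\gamma^t(1-r_t)$ the loss of a sequence. The optimal loss is $g^\star=V_{\max}-V^\star$. Let $g_a(z)\in[0,\infty]$ be the infimum of the losses of the finite sequences that start with $a$ and end at $z$.

**Lemma 6 (Characterisation)** *A state $z\neq s_0$ belongs to $\mathcal P_b$ if and only if $g_b(z)\le g^\star$ and $g_b(z)\le g_a(z)$ for all $a\in A$.*

Merging thus does more than remove duplicates. A state that another first action reaches with a smaller loss is not counted against $b$ at all, however promising it is.

**Lemma 7 (Comparison)** *For all $h$ and $t$,*

$$\Pi_h\le|Z_h|\le|\mathcal G_t|+\sum_{k\le h}|T_{k,t}^\infty|.$$

The next two lemmas place $|\mathcal P_b|$ between the number of votes for $b$ and the cost of refuting it.

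**Lemma 8 (Expansion)** *If Algorithm 1 stops in step 2, then $b_t$ is optimal. If it gives a vote to a suboptimal action $b$ at iteration $t$, then $z_t\in\mathcal P_b$.*

**Lemma 9 (Refutation)** *Every suboptimal action satisfies $\rho_b\ge K|\mathcal P_b|/2$.*

### 4.4. Regret guarantee

**Theorem 10** *For every deterministic MDP and every $n\ge1$, the regret of `GBOP-DV` satisfies*

$$r_n\ \le\ \max\{\Delta_b:|\mathcal P_b|\ge n/K\}\ \le\ \max\{\Delta_b:\rho_b\ge n/2\},$$

*where $b$ ranges over the suboptimal actions. In particular, $r_n\le\gamma^hV_{\max}$ whenever $n>K\Pi_h$. If the optimal action is unique, then $r_n=0$ whenever $n>2\left|\bigcup_b\mathcal P_b\right|$.*

By Lemma 7, the required budget never exceeds the one behind Theorem 3 by more than a factor $K$. This translates into rates as follows.

**Corollary 11 (Rates)** *Let $\lambda>1$ and $\alpha=\log(1/\gamma)/\log\lambda$. If $\Pi_h\le C\lambda^h$ for some $C>0$ and all $h\geq 0$, then for all $n\ge1$,*

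$$r_n\le\frac{V_{\max}}{\gamma}\left(\frac{KC}{n}\right)^{\alpha}.$$

*For every $\lambda>\kappa_\infty$, the stronger condition $|Z_h|\le C\lambda^h$ holds for some $C$. Hence `GBOP-DV` satisfies the bound of Theorem 3.*

Measured in calls, Theorem 10 excludes $b$ once the budget $K(n+1)$ exceeds $K(2\rho_b+1)$. No planner can improve this ratio by more than a constant.

**Proposition 12 (Optimality)** *For all $K\ge2$ and $\ell\ge1$, there is a family of deterministic MDPs in which every suboptimal action has $|\mathcal P_b|\le2K^{\ell-1}$ and $\rho_b\le4K^\ell$, with the following property. Any planner, possibly randomised, that makes at most $K^{\ell+1}/4$ calls recommends a suboptimal action with probability at least $1/4$ on some member of the family.*

In that family, $\ell+1$ well-chosen calls prove that the best action is optimal. A planner can therefore compete with proofs of suboptimality, but not with proofs of optimality.

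### 4.5. Illustrative example

Fix $\ell\ge3$, and set $m=K^{\ell-2}$ and $\xi=\gamma^{\ell+1}/4$. The MDP $M_{\ell,y}$ contains a chain $x_1,\dots,x_{\ell+1}$, a state $u$, and a complete $K$-ary tree with root $w$ and $m$ leaves. One leaf $y$ is distinguished.

| State | Action | Next state | Loss $1-r$ |
|---|---|---|---|
| $s_0$ | $1$ | $u$ | $\xi$ |
| $s_0$ | any other | $x_1$ | $0$ |
| $u$ | any | $w$ | $0$ |
| $x_1$ | $1$ | $w$ | $2\xi/\gamma$ |
| $x_1$ | any other | $x_2$ | $0$ |
| $x_i$, $2\le i\le\ell$ | any | $x_{i+1}$ | $0$ |
| inner node of the tree | $a$ | its $a$-th child | $0$ |
| $x_{\ell+1}$, or a leaf other than $y$ | any | itself | $1$ |
| $y$ | $a$ | root of the $a$-th of $K$ infinite loss-free $K$-ary trees | $\gamma/2$ |

**Proposition 13 (Separation)** *In $M_{\ell,y}$, action $1$ is optimal and every other action $b$ has gap $\xi$. Moreover:*

1. *We have $\kappa_\infty=K$ and $|Z_\ell|\ge m$, but $|\mathcal P_b|=\ell+1$. `GBOP-DV` has $r_n=0$ for all $n>2(\ell+1)$.*
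2. *For every deterministic tie-breaking rule, there is a $y$ for which `GBOP-D` has $r_n=\xi$ for all $\ell<n<m$.*
3. *If the MDP is unrolled into a tree, then $b$ has at least $m$ pivotal states.*
4. *Suppose that an algorithm, on every deterministic MDP, stops and returns an action of gap less than $\xi$ with probability at least $3/4$. Then for some $y$ it makes more than $m/64$ calls in expectation on $M_{\ell,y}$.*

Over this family, the worst-case regret of `GBOP-D` is $\Omega(n^{-\log(1/\gamma)/\log K})$, while that of `GBOP-DV` is at most $\gamma^{n/2}$. By items 2 and 3, our bound owes this gain both to the vote and to the merging of states. By item 4, no planner that certifies its answer can obtain it.

The improvement concerns the guarantee, not every individual run. If the distinguished leaf is made ordinary, action $1$ becomes suboptimal and costly to refute, and the rule of `GBOP-D` is right sooner than the vote.

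## 5. Extension to Stochastic Systems

Let $\mathfrak M_B$ be the class of MDPs in which each pair $e=(s,a)$ returns $(r,s')$ from a law $M_e$ on $\{0,1\}\times S$ with at most $B$ possible next states. The planner knows $B$. Rewards in $[0,1]$ can be made binary by randomised rounding, which preserves all values. In this section, $\rho_b$ is defined as in Definition 4, with $\mathfrak M_B$ in place of the deterministic MDPs. As in `R-max` (Brafman and Tennenholtz, 2002), we add to $S$ a state $\top$, unreachable in $M$, whose actions all loop with reward $1$.

**Confidence regions.** Now $n$ denotes the number of calls. Given $\delta\in(0,1)$, set

$$\beta=(2B+2)\log(n+1)+\log\frac1\delta,\qquad H=\left\lceil\frac{\log(64nV_{\max})}{\log(1/\gamma)}\right\rceil.$$

At the start of round $t$, the pair $e$ has been sampled $N_t(e)$ times and has empirical law $\widehat M_{t,e}$. If $N_t(e)=0$, the region $\mathcal C_t(e)$ contains only the point mass at $(1,\top)$. Otherwise, it consists of the laws $q$ such that:

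- $q$ has at most $B$ next states, each of which is $\top$ or has been observed from $e$;
- $\mathrm{KL}(\widehat M_{t,e},q)\le\beta/N_t(e)$.

These regions are non-empty and compact.

**Optimistic values.** Following Jaksch et al. (2010) and Filippi et al. (2010), let $\mathcal U_t:S\to[0,V_{\max}]$ be the unique solution of

$$\mathcal U_t(s)=\max_{a\in A}\ \max_{q\in\mathcal C_t(s,a)}\mathbb E_q\left[r+\gamma\,\mathcal U_t(s')\right].\tag{3}$$

It equals $V_{\max}$ at every state with an unsampled action, including $\top$.

**Structure of the algorithm.** Each round samples the whole known part of the optimistic policy up to depth $H$. For $B=1$, this part is a single path.

> **Algorithm 2:** Graph-Based Optimistic Planning with Votes (`GBOP-V`).
>
> For rounds $t=1,2,\dots$, stopping as soon as $n$ calls have been made:
> 1. Compute $\mathcal U_t$ and a stationary policy $\pi_t$ attaining the maxima in (3). Set $b_t=\pi_t(s_0)$.
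> 2. Let $E_t$ be the set of pairs $(s,\pi_t(s))$ such that $s$ can be reached from $s_0$ in fewer than $H$ steps along observed transitions of $\pi_t$.
> 3. Sample each pair of $E_t$ once. Each call gives one vote to $b_t$.
>
> **Return** an action with the most votes.

**Definition 14 (Width)** *The* width *$W$ of $M$ is the largest number of states that a single deterministic stationary policy can reach from $s_0$, with positive probability, in fewer than $H$ steps.*

**Theorem 15** *For every $M\in\mathfrak M_B$, with probability at least $1-\delta$, the regret of `GBOP-V` satisfies*

$$r_n\le\max\left\{\Delta_b:\rho_b\ge\frac{n}{128\,KW\beta\,(2+\log n)}\right\},$$

*where $b$ ranges over the suboptimal actions.*

With deterministic transitions we have $W\le H$. For fixed $K$ and $\gamma$, the planner then matches every test up to logarithmic factors. Bounding $\rho_b$ extends Theorem 3 to random rewards, with the usual limit of $n^{-1/2}$ due to noise.

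**Corollary 16 (Random rewards)** *Let $B=1$, $n\ge2$ and $\delta=1/n$. Suppose that the MDP of mean rewards satisfies $|Z_h|\le C\lambda^h$ for all $h$, with $\lambda>1$. This holds for some $C$ whenever $\lambda>\kappa_\infty$. Then*

$$\mathbb E\,r_n\le C'\left(\frac{\log^7n}{n}\right)^{\min\left\{\frac12,\ \frac{\log(1/\gamma)}{\log\lambda}\right\}},$$

*where $C'$ depends only on $C$, $\lambda$, $K$ and $\gamma$.*

With random transitions, $W$ can be large. No planner can avoid this factor in general.

**Proposition 17 (The width is necessary)** *Let $k\ge2$, $m=2^k$, $K=B=2$ and $\gamma=1-1/(2k+2)$. There is a family of MDPs with $W\le m(k+2)$, each with a suboptimal action $b$ such that $\rho_b=\mathcal O(mk^3)$, with the following property. Any planner making at most $m^2/8$ calls recommends the suboptimal action with probability at least $1/4$ on some member of the family.*

On this family and for constant $\delta$, Theorem 15 requires $\mathcal O(m^2k^6)$ calls, which is tight up to powers of $\log m$.

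## Conclusion

The samples of optimistic graph search contain more information about the first action than its value bounds reveal. Each expansion made on behalf of a suboptimal action concerns a state that any refutation of that action must also examine. Counting these expansions replaces the branching-factor bound by an instance-optimal one. The principle survives random rewards up to logarithms, and random transitions up to the width of a policy. Our bounds concern calls to the model, and we have not tried to optimise running time.

# Supplementary Material

**Outline** Sections A.1 to A.8 prove the deterministic results, and Sections A.9 to A.11 the stochastic ones.

## Appendix A. Proofs

### A.1. Proof of Lemma 6

Consider an infinite sequence played in $M^z$. If it never visits $z$, its loss is the same as in $M$. Otherwise, its loss is that of its prefix up to the first visit to $z$. Since losses are non-negative, the optimal loss in $M^z$ with first action $a$ is

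$$\min\{g^\star+\Delta_a,\ g_a(z)\}.$$

The minimum of this quantity over $a$ is $\min\{g^\star,\min_ag_a(z)\}$. As $\Delta_b>0$, the action $b$ attains it if and only if $g_b(z)\le\min\{g^\star,\min_ag_a(z)\}$. ■

### A.2. Proof of Lemma 7

Let $\Delta_b>\gamma^hV_{\max}$ and $z\in\mathcal P_b$. Take an optimal infinite sequence of $M^z$ that starts with $b$. Its loss in $M^z$ is at most $g^\star$, while its loss in $M$ is at least $g^\star+\Delta_b$. It must therefore visit $z$.

Let $p$ be its prefix up to the first visit, and $k$ the length of $p$. The loss of $p$ is at most $g^\star$, so in $M$,

$$V(p)\ge R(p)\ge(1-\gamma^k)V_{\max}-g^\star=V^\star-\gamma^kV_{\max}.$$

Thus $p\in T_k^\infty$. Also $\Delta_b\le V^\star-V(p)\le\gamma^kV_{\max}$, which forces $k<h$. Hence $z\in Z_h$, proving the first inequality.

For the second, let $p\in T_k^\infty$ with $s(p)\notin\mathcal G_t$. Then $(\mathcal U_t-\mathcal L_t)(s(p))=V_{\max}$, so $p\in T_{k,t}^\infty$. ■

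### A.3. Proof of Lemma 8

Consider any MDP with rewards in $[0,1]$ that agrees with $M$ at the internal states of $\mathcal G_t$. In this MDP, $\mathcal U_t$ satisfies the hypothesis of (1): at internal states by (2), and elsewhere because $\mathcal U_t=V_{\max}$. So $\mathcal U_t$ bounds its optimal value.

If the walk visits a state twice, it stays among internal states forever. Iterating (2) along it shows that its return is $\mathcal U_t(s_0)\ge V^\star$. Hence $b_t$ is optimal.

Otherwise, the walk is a sequence $p$ of some length $k$ ending at $z_t\neq s_0$, and (2) gives

$$\mathcal U_t(s_0)=R(p)+\gamma^kV_{\max}.$$

The right-hand side is the return obtained in $M^{z_t}$ by playing $p$ and then staying at $z_t$. Since $M^{z_t}$ agrees with $M$ at the internal states, this return is optimal in $M^{z_t}$. Hence $b_t$ is optimal in $M^{z_t}$. ■

### A.4. Proof of Lemma 9

We use the sensitivity argument of query complexity (see Buhrman and de Wolf, 2002). Fix $z\in\mathcal P_b$ and $a\in A$. Let $M^{z,a}$ differ from $M$ only at the pair $(z,a)$, which becomes a self-loop with reward $1$.

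The optimal value function of $M^z$ also solves the Bellman optimality equation of $M^{z,a}$. Indeed, both sides equal $V_{\max}$ at $z$, and the two MDPs agree at all other states. As $z\ne s_0$, the action $b$ is optimal in $M^{z,a}$.

Run a test that refutes $b$ on $M$ and on $M^{z,a}$ with the same internal randomness. The runs coincide unless the run on $M$ calls $(z,a)$. This event therefore has probability at least $3/4-1/4=1/2$. Summing over the $K|\mathcal P_b|$ pairs gives the result. ■

### A.5. Proof of Theorem 10

If the algorithm stops in step 2, then $r_n=0$ by Lemma 8. Otherwise $n$ votes are cast, and the states $z_1,\dots,z_n$ are distinct. By Lemma 8, a suboptimal action $b$ receives at most $|\mathcal P_b|$ votes. The recommended action has at least $n/K$ votes, which gives the first inequality and the statement about $\Pi_h$. Lemma 9 gives the second inequality.

Likewise, the suboptimal actions together receive at most $|\bigcup_b\mathcal P_b|$ votes. If $n$ exceeds twice this number, a unique optimal action has a strict majority. ■

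### A.6. Proof of Corollary 11

If $n\le KC$, the bound exceeds $V_{\max}$. Otherwise, let $h\ge0$ be the largest integer with $KC\lambda^h<n$. Theorem 10 gives $r_n\le\gamma^hV_{\max}$, and $\gamma^{h+1}=\lambda^{-\alpha(h+1)}\le(KC/n)^\alpha$.

If $\lambda>\kappa_\infty$, choose $t$ such that $\limsup_k|T_{k,t}^\infty|^{1/k}<\lambda$. Then $|T_{k,t}^\infty|=\mathcal O(\lambda^k)$, and Lemma 7 gives $|Z_h|=\mathcal O(\lambda^h)$. ■

### A.7. Proof of Proposition 12

Take a complete $K$-ary tree of depth $\ell$ rooted at $s_0$, with reward $1$ on every edge. Each of the $K^{\ell+1}$ pairs at the leaves is a self-loop with reward $0$, except for one special pair whose reward is $1$. The only optimal first action is the one leading towards this pair.

For any other action $b$, the set $\mathcal P_b$ lies in the subtree of $b$, which has at most $2K^{\ell-1}$ states. To refute $b$, it suffices to check the pair $(s_0,b)$, all pairs of that subtree, and the $\ell+1$ pairs of the optimal trajectory. This takes at most $2K^\ell+\ell+2\le4K^\ell$ calls.

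Now draw the special pair uniformly. Compare the planner's run with its run, under the same randomness, on the MDP without a special pair. The latter run is independent of the draw. It calls the special pair with probability at most $1/4$, and recommends the action leading to it with probability $1/K\le1/2$. The two runs coincide unless that pair is called, so the planner is right with probability at most $3/4$ on average over the family. ■

### A.8. Proof of Proposition 13

The leaves lie at depth $\ell$. Reaching $w$ costs a loss of $\xi$ through action $1$, and $2\xi$ through $b\ne1$. Continuing through $y$ adds $2\xi$, while any other leaf adds $\gamma^\ell V_{\max}$. Following the chain to its end costs $\gamma^{\ell+1}V_{\max}>4\xi$. Hence $g^\star=3\xi$ and $\Delta_b=\xi$.

Let $M_\varnothing$ be the MDP on the same states in which every leaf loops with loss $1$. It differs from $M_{\ell,y}$ only at $y$. In $M_\varnothing$, action $1$ has optimal loss $\xi+\gamma^\ell V_{\max}$ and gap $\xi+\gamma^\ell$.

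*Item 1.* For $h\ge\ell$, at least $K^{h-\ell}$ sequences of length $h$ have value $V^\star$. They belong to every $T_{h,t}^\infty$, so $\kappa_\infty=K$. Each leaf is reached by a sequence $p\in A^\ell$ with $V^\star-V(p)\le\gamma^\ell V_{\max}$, so $|Z_\ell|\ge m$.

We have $g_b=0$ on the chain, $g_b(u)=\infty$, and $g_b=g_1+\xi$ at $w$ and its descendants. By Lemma 6, $\mathcal P_b=\{x_1,\dots,x_{\ell+1}\}$ for every $b\ne1$. The last statement of Theorem 10 concludes.

*Item 2.* The optimistic rule follows a walk of least loss, so its first $\ell+1$ iterations expand the chain. Once $x_\ell$ is expanded, every $b\ne1$ has a lower bound of at least $V_{\max}-\gamma^{\ell+1}V_{\max}$.

Until $y$ is expanded, the run is the same as on $M_\varnothing$. The lower bound of action $1$ is then at most its value in $M_\varnothing$, namely $V_{\max}-\xi-\gamma^\ell V_{\max}$, so action $1$ is not recommended. It remains to choose for $y$ a leaf that is not expanded in the first $m-1$ iterations on $M_\varnothing$.

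*Item 3.* In the unrolled tree, the $m$ copies of the leaves below $b$ cannot be reached through another first action. They have $g_b=2\xi\le g^\star$, so they are pivotal by Lemma 6.

*Item 4.* Suppose that the expected number of calls is at most $m/64$ for every $y$. By Markov's inequality, on each $M_{\ell,y}$ the algorithm returns action $1$ within $m/8$ calls with probability at least $3/4-1/8$.

On $M_\varnothing$, some leaf $y$ is queried during the first $m/8$ calls with probability at most $1/8$. Coupling the runs on $M_\varnothing$ and on this $M_{\ell,y}$ shows that action $1$ is returned on $M_\varnothing$ with probability at least $1/2$. Its gap there exceeds $\xi$, a contradiction. ■

### A.9. Proof of Theorem 15

Let $D(p,q)^2=\sum_x\big(\sqrt{p(x)}-\sqrt{q(x)}\big)^2$. The Hellinger distance $D$ is a metric, and satisfies $D^2\le\|p-q\|_1\le2$ and $D^2\le\mathrm{KL}(p,q)$. We first need a form of its subadditivity under adaptive sampling. Such inequalities are known (Jayram, 2009; Foster et al., 2021), and we prove the version that we use.

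**Lemma 18 (Change of measure)** *Suppose that a test refutes $b$ in $M$ and calls each pair $e$ on average $w_e$ times on $M$, with $\sum_ew_e<\infty$. If $b$ is optimal in $M'\in\mathfrak M_B$, then*

$$\sum_ew_e\,D(M_e,M'_e)^2\ge\frac18.$$

**Proof** Run the test on $M$, where it stops after an almost surely finite number $\tau$ of calls. If call $i$ is made at $e$ and returns $x$, set $Y_i=\sqrt{M'_e(x)/M_e(x)}$. Let $L_j=\prod_{i\le\min(j,\tau)}Y_i$, and write $\psi(L)=(1-L)_+^2$ and $D_e=D(M_e,M'_e)$.

Conditionally on the past and on the chosen pair $e$, we have $\mathbb EY_i=1-D_e^2/2$ and $\mathbb EY_i^2\le1$. For $0\le L\le1$, this gives

$$\mathbb E\,\psi(LY_i)\le\mathbb E(1-LY_i)^2\le(1-L)^2+LD_e^2\le\psi(L)+D_e^2.$$

For $L>1$, we have $\psi(LY_i)\le\psi(Y_i)$, and the case $L=1$ gives the same final bound. Summing over the calls and applying Fatou's lemma yields $\mathbb E\,\psi(L_\tau)\le\sum_ew_eD_e^2$.

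Let $F$ be the event that the test rejects. Since $L_\tau^2$ is the likelihood ratio of the observations, $\mathbb E[L_\tau^2\mathbf 1_F]\le\mathbb P_{M'}(F)\le1/4$. Taking $L^2$ norms in $\mathbf 1_F\le L_\tau\mathbf 1_F+(1-L_\tau)_+$ gives

$$\sqrt{3/4}\le\frac12+\Big(\sum_ew_eD_e^2\Big)^{1/2}.$$

Finally, $(\sqrt3-1)^2/4>1/8$. ■

We now prove the theorem in four steps.

*Step 1: optimism.* For $N$ independent samples from a law $p$ with at most $2B$ atoms, the empirical law satisfies $\mathbb P(\mathrm{KL}(\widehat p,p)>x)\le(N+1)^{2B}e^{-Nx}$ (Cover and Thomas, 2006, Theorem 11.2.1).

Rank the sampled pairs by the time of their first call. Conditionally on the history up to the selection of the $j$-th pair, its successive outcomes are independent draws from its law. A union bound over $j\le n$ and $N\le n$ shows that, with probability at least $1-n^2(n+1)^{2B}e^{-\beta}\ge1-\delta$,

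$$\mathrm{KL}(\widehat M_{t,e},M_e)\le\beta/N_t(e)\quad\text{whenever }N_t(e)\ge1.\tag{4}$$

We work on this event from now on.

For a sampled pair $e$, modify $M_e$ by redirecting all unobserved next states to $\top$. The resulting law lies in $\mathcal C_t(e)$ by (4), and the modification cannot decrease the expectation of $r+\gamma\,\mathcal U_t(s')$. For an unsampled pair $(s,a)$, we have $\mathcal U_t(s)=V_{\max}$. In both cases,

$$\mathcal U_t(s)\ge\mathbb E_{M_{(s,a)}}\left[r+\gamma\,\mathcal U_t(s')\right].\tag{5}$$

*Step 2: an MDP in which $b_t$ is nearly optimal.* Fix a round $t$, and write $b=b_t$ and $\eta=1/(64n)$, so that $\gamma^HV_{\max}\le\eta$. Define $M'\in\mathfrak M_B$ by replacing $M_e$, for $e\in E_t$ only, by a law attaining the inner maximum in (3). Denote its values by $V'$ and $Q'$. By (1), (3) and (5), $V'\le\mathcal U_t$.

Follow $\pi_t$ from $s_0$ in $M'$. The replaced laws lead only to observed next states or to $\top$. By induction, each of the first $H$ steps is thus taken from a pair of $E_t$ or from $\top$. At each of these steps, $\mathcal U_t(s)=\mathbb E[r+\gamma\,\mathcal U_t(s')]$. Therefore

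$$V'(s_0)\le\mathcal U_t(s_0)\le Q'(s_0,b)+\gamma^HV_{\max}\le Q'(s_0,b)+\eta.\tag{6}$$

Moreover, for $e\in E_t$,

$$D(M_e,M'_e)^2\le\frac{4\beta}{\max\{N_t(e),1\}}.\tag{7}$$

For a sampled pair, this follows from (4) and the triangle inequality through $\widehat M_{t,e}$. For an unsampled pair, it follows from $D^2\le2\le4\beta$.

*Step 3: making $b_t$ optimal.* Define $M''\in\mathfrak M_B$ as follows. At each pair $e$, draw $(r,s')$ from $M'_e$, and with probability $\eta$ replace $r$ by $\mathbf 1\{e=(s_0,b)\}$. Then $D(M'_e,M''_e)^2\le2\eta$ for all $e$.

Suppose that $b$ is not optimal in $M''$. An optimal stationary policy of $M''$ then never uses $(s_0,b)$, so $V''(s_0)\le(1-\eta)V'(s_0)$. On the other hand, (6) gives

$$Q''(s_0,b)\ge\eta+(1-\eta)Q'(s_0,b)>(1-\eta)V'(s_0).$$

This is a contradiction, so $b$ is optimal in $M''$.

*Step 4: counting votes.* Let $\theta=n/(128KW\beta(2+\log n))$, and let $b$ be suboptimal with $\rho_b<\theta$. Fix a test that refutes $b$, with expected call counts $w_e$ whose sum satisfies $w<\theta\le n$.

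For each round with $b_t=b$, apply Lemma 18 to the corresponding $M''$. Together with (7) and the triangle inequality, it gives

$$\frac18\le8\beta\sum_{e\in E_t}\frac{w_e}{\max\{N_t(e),1\}}+4\eta w.$$

Since $4\eta w\le1/16$, we obtain

$$1\le128\beta\sum_{e\in E_t}\frac{w_e}{\max\{N_t(e),1\}}.\tag{8}$$

Every round except possibly the last is completed. For a fixed $e$, the counts $N_t(e)$ over the rounds with $e\in E_t$ are therefore distinct elements of $\{0,\dots,n-1\}$. The sum of $1/\max\{N_t(e),1\}$ over these rounds is at most $2+\log n$.

Summing (8) shows that at most $128\beta(2+\log n)w$ rounds have $b_t=b$. Each casts at most $|E_t|\le W$ votes. So $b$ receives fewer than $n/K$ votes and is not recommended. ■

### A.10. Proof of Corollary 16

We construct a test for a suboptimal action $b$ with gap $\Delta$. Let $h\ge1$ be the least integer with $\gamma^hV_{\max}<\Delta$, and set $\mu=\gamma^h$. Let $\ell$ be the least integer with $\gamma^\ell V_{\max}\le\mu/2$, so that $\ell>h$. Both $\mu$ and $\gamma^\ell$ are of order $\Delta$, with constants depending only on $\gamma$.

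For $0\le k<\ell$, let $F_k$ be the set of pairs whose state lies in $Z_k$ or is a successor of a state of $Z_k$. Then $|F_k|\le K(K+1)C\lambda^k$. Set $\eta_k=\mu\gamma^{-k}/(8\ell)$.

*Claim.* Suppose that, for every $k<\ell$, an MDP $M'\in\mathfrak M_1$ has the same next states as $M$ on $F_k$, and mean rewards within $2\eta_k$ of those of $M$ on $F_k$. Then $b$ is suboptimal in $M'$.

To see this, first consider a sequence of length at most $\ell$ that uses a pair of $F_k$ at each step $k$. Its expected returns in $M$ and $M'$ differ by at most $\sum_{k<\ell}2\gamma^k\eta_k=\mu/4$. This applies to the first $\ell$ steps of an optimal sequence of $M$, so

$$V'(s_0)\ge V^\star-\gamma^\ell V_{\max}-\mu/4\ge V^\star-3\mu/4.$$

Now take an infinite sequence that starts with $b$ and attains $Q'(s_0,b)$. Let $j$ be the least length at which its prefix $p$ is not in $T_j^\infty$. The choice of $h$ gives $1\le j\le h$. Its prefix $p^+$ of length $j+1\le\ell$ uses a pair of $F_k$ at each step $k\le j$. In $M$, we have $R(p^+)\le V(p)<V^\star-\gamma^jV_{\max}$. Hence

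$$Q'(s_0,b)\le R(p^+)+\frac\mu4+\gamma^{j+1}V_{\max}<V^\star-\gamma^j+\frac\mu4\le V^\star-\frac{3\mu}4,$$

which proves the claim.

Let $f=\sum_k|F_k|$. For each $k<\ell$ and $e\in F_k$, the test draws $\lceil\log(8f)/(2\eta_k^2)\rceil$ fresh samples. It rejects if every next state agrees with $M$ and every empirical mean is within $\eta_k$ of its value in $M$.

By Hoeffding's inequality, each empirical mean deviates from its expectation by more than $\eta_k$ with probability at most $1/(4f)$. So the test rejects with probability at least $3/4$ on $M$. If $b$ is optimal in $M'$, some pair violates the hypothesis of the claim, and the test rejects with probability at most $1/4$.

With $\alpha=\log(1/\gamma)/\log\lambda$, and since $\log(8f)=\mathcal O(\ell)$, we obtain

$$\rho_b=\mathcal O\Big(\sum_{k<\ell}\lambda^k\big(1+\ell^3\gamma^{2k}\mu^{-2}\big)\Big)=\mathcal O\big(\ell^4\max\{\mu^{-2},\lambda^\ell\}\big)=\mathcal O\big(\ell^4\Delta^{-\max\{2,1/\alpha\}}\big).$$

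Both $W\le H$ and $\beta$ are $\mathcal O(\log n)$. By Theorem 15, with probability at least $1-1/n$, a suboptimal recommendation $b$ has $\rho_b=\Omega(n/\log^3n)$. Either its gap $\Delta$ is below $1/n$, or $\ell=\mathcal O(\log n)$ and $\Delta^{\max\{2,1/\alpha\}}=\mathcal O(\log^7n/n)$. The failure event adds at most $V_{\max}/n$ to the expected regret. ■

### A.11. Proof of Proposition 17

The construction embeds the AND-OR function, a classical example of a quadratic gap between certificates and queries (see Buhrman and de Wolf, 2002).

*Construction.* Let $d=2k+2$, so that $\gamma=1-1/d$. Each action at $s_0$ leads to its own *chance tree*, a complete binary tree of height $k$ in which both actions move to a uniformly random child. Each of the $2m$ leaves is the root of a *maze*, a complete binary tree of height $k$ in which the action selects the child. All these transitions have reward $1$.

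The $m$ leaves of a maze are its *exits*. They are absorbing, with reward $1$ if *open* and $0$ if *closed*. Every maze has exactly one open exit, except for a single *blocked* maze that has none. The first action $b$ on the side of the blocked maze is suboptimal, and the other has value $V_{\max}$. A deterministic stationary policy reaches at most $2m+mk$ states.

*Refutation cost.* Let $F$ consist of $(s_0,b)$, the pairs on the branch of the chance tree leading to the blocked maze, and all pairs of that maze. Then $|F|\le6m$. Each $e\in F$ has one outcome that stays on this branch or within this maze. Its probability is $p_e\in\{1/2,1\}$.

The test rejects if the two following checks succeed.

1. Sample each $e\in F$ a total of $\lceil8d^2\log(8|F|)\rceil$ times. Check that the frequency of its designated outcome is within $1/(4d)$ of $p_e$.
2. Run $32md$ independent trajectories of an optimal policy $\pi$ of $M$, each stopped after every step with probability $1/d$. Check that no zero reward occurs.

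The expected cost is $\mathcal O(mk^3)$. On $M$, the first check succeeds with probability at least $3/4$ by Hoeffding's inequality, and the second always succeeds.

Let $b$ be optimal in $M'$. If some designated outcome has probability below $p_e-1/(2d)$ in $M'$, the first check succeeds with probability at most $1/4$.

Otherwise, each designated outcome has probability at least $p_e(1-1/d)$. Any policy starting with $b$ then sees only designated outcomes in its first $d$ steps with probability at least $(1-1/d)^d/m\ge1/(4m)$. The last of these outcomes has reward $0$. Since $\gamma^{d-1}\ge1/4$, the value of $\pi$ in $M'$ satisfies

$$V'^{\,\pi}(s_0)\le V'(s_0)=Q'(s_0,b)\le V_{\max}-\frac1{16m}.$$

The last reward of a trajectory in the second check is zero with probability $(1-\gamma)(V_{\max}-V'^{\,\pi}(s_0))\ge1/(16md)$. That check thus succeeds with probability at most $e^{-2}<1/4$. The test refutes $b$.

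*Lower bound.* Form a reference MDP by opening one uniformly random exit in each of the $2m$ mazes, independently. Then draw a maze $I$ uniformly and close its exit, which gives a random member of the family. Couple the runs of the planner on these two MDPs. They coincide unless the reference run queries the open exit of maze $I$.

Consider the reference run, with $n$ calls. Until the open exit of a maze is found, it is uniform among the unqueried exits of that maze. While fewer than $m/2$ of them have been queried, a call finds it with conditional probability at most $2/m$. Furthermore, at most $2n/m$ mazes ever have $m/2$ queried exits. The expected number of open exits found is therefore at most $4n/m$.

The reference run is independent of $I$. It finds the exit of maze $I$ with probability at most $2n/m^2\le1/4$, and recommends the action on the side of $I$ with probability $1/2$. On average over the family, the planner thus recommends the suboptimal action with probability at least $1/4$. ■
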